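# Worst-Case Reliability of Deterministic Decisions for Stochastic Mixed Vector Variational Inequality Problems with Independent Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how likely a deterministic decision can be to solve a stochastic mixed vector variational inequality exactly. The feasible set is compact and convex in $\mathbb R^n$, the operators are continuous, the mixed terms are convex and differentiable, and the $m$ criteria are independent with arbitrary laws. Firstly, for $m\ge n+1$ we prove that some decision succeeds with probability at least $\exp(-5(n+1)e^{-m/(100(n+1))})$. Secondly, we show that no guarantee can exceed $\exp(-(n+1)e^{-m/n})$, and that no positive guarantee exists for $m\le n$. Hence order $n\log n$ criteria are necessary and sufficient to guarantee a fixed confidence level. Finally, the lower bound also holds for the probability that a suitable point is covered by the continuous image of a random face of a simplex. The main tool is a selection theorem producing one point whose certificates carry a spread probability distribution. The numerical constants are not optimized.

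**Keywords:** mixed vector variational inequality; value at risk; selection lemma; spread measure; coupon collector

**MSC:** 90C33; 90C15; 52A35

## 1. Introduction

Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $\xi=(\xi_1,\dots,\xi_m)$ be random. Criterion $j$ consists of an operator $F_j(\cdot,\xi_j)$ and a convex function $g_j(\cdot,\xi_j)$. Write $\mathrm{Sol}(\xi)$ for the set of $x\in D$ such that
$$\Big((y-x)^TF_j(x,\xi_j)+g_j(y,\xi_j)-g_j(x,\xi_j)\Big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in D.\tag{1}$$
Stochastic mixed vector variational inequality problems (SMVVIP) ask for a point lying in $\mathrm{Sol}(\xi)$ almost surely. When all $F_j$ vanish, $\mathrm{Sol}(\xi)$ is the weakly efficient set of a random convex multiobjective program.

Such a point seldom exists. Zhao et al. [1] therefore minimized the expectation of a gap function. Luo, Du and Zhang [2] introduced the mixed problem, combined the expectation with the conditional value at risk (CVaR), and proved convergence of approximations to this bi-criteria model. These results leave open whether any decision satisfies (1) with appreciable probability. We answer this question for independent criteria, such as those of $m$ agents with private shocks.

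The closest earlier work is geometric. If $F_j=x-\xi_j$, $g_j=0$ and $\xi_j\in D$, then $\mathrm{Sol}(\xi)=\operatorname{conv}\{\xi_1,\dots,\xi_m\}$. For $m=n+1$ and identical laws, our question becomes Bárány's first selection lemma [3]. Gromov [4] extended it to continuous maps, and Karasev [5] gave a short proof of the bound $1/(n+1)!$ for unequal laws. Bukh et al. [6] proved the upper bound $(n+1)!/(n+1)^{n+1}$. According to [7, Section 7], Norin has recently established the sharp constant; we have not seen that proof, and we do not improve that constant.

Our concern is the whole range of $m$. For convex hulls of identically distributed points, the centerpoint theorem and the estimates of Hayakawa et al. [8] give probability $1/2$ with $O(n^2)$ points. Colorful selection lemmas for abstract convexity spaces appear in [9,10]. Dutta and Dutta [11] use $O(n\log n)$ color classes for the different problem of computing colorful Carathéodory choices. We know of no earlier result that determines the dependence on $m$.

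Our contributions are the following.

- For independent criteria with continuous operators and convex differentiable mixed terms, we determine the worst-case success probability for all $n$ and $m$, up to two absolute constants (Theorem 1). No monotonicity or moment condition is needed.
- We prove a spread selection theorem (Theorem 2). It rests on a rounding method for continuous families of polynomials with nonnegative coefficients.
- We obtain a topological overlap theorem for faces spanned by $m\ge n+1$ independent vertices. The covering probability is close to one once $m$ is a sufficiently large multiple of $n\log n$ (Corollary 2).

Throughout, $n\ge1$, $[t]_+=\max\{t,0\}$, and $\Lambda$ is the unit simplex in $\mathbb R^m$. For a finite set $V$, $z\in\mathbb R^V$ and $\sigma\subseteq V$, put $z^\sigma=\prod_{v\in\sigma}z_v$. The probability vectors supported in $\sigma$ form the simplex $\Delta(\sigma)$. The symbol $\circ$ denotes the coordinatewise product.

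## 2. Preliminaries

**Definition 1.** A *selection system* with $M$ classes consists of

- a compact cube $X\subset\mathbb R^n$;
- a finite set $V=V_1\sqcup\dots\sqcup V_M$, with weights $\mu_v>0$ summing to one on each class $V_j$;
- a continuous map $T:X\times\Delta(V)\to X$.

A set $B\subseteq V$ *certifies* $p\in X$ if $p=T(p,w)$ for some $w\in\Delta(B)$. It is *rainbow* if it meets each class at most once, and a *transversal* if it meets each class exactly once. The *random transversal* picks one element from each class, independently and according to $\mu$.

The set $Z_B$ of points certified by $B$ is closed and increases with $B$.

**Definition 2** ([12]). Let $q\in(0,\infty)^V$. A random set $B\subseteq V$ is *$q$-spread* if $\mathbb P(\sigma\subseteq B)\le q^\sigma$ for all $\sigma\subseteq V$.

**Lemma 1.** *In a selection system, let $z:X\to[0,1]^V$ be continuous. Suppose that for every $p$, at least $n+1$ classes contain an element $v$ with $z_v(p)\ge\theta$. Then some $p$ is certified by a rainbow set $B$ with $|B|\le n+1$ and $z_v(p)\ge\theta$ for all $v\in B$.*

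**Proof.** Triangulate $X$. For a simplex $\tau$, consider the elements $v$ with $z_v\ge\theta$ at some vertex of $\tau$. Let $K_\tau$ be the complex of their rainbow subsets of size at most $n+1$. It is the $n$-skeleton of a join of at least $n+1$ nonempty sets, and is therefore $(n-1)$-connected [13]. It also increases with $\tau$. Extending one skeleton at a time, we obtain a continuous $w:X\to\Delta(V)$ with $w(\tau)\subseteq K_\tau$ for all $\tau$.

By Brouwer's theorem, $p=T(p,w(p))$ for some $p$. The support $B$ of $w(p)$ is rainbow, has at most $n+1$ elements, and certifies $p$. Each $v\in B$ has $z_v\ge\theta$ at a vertex of a simplex containing $p$. Let the mesh tend to zero, and pass to a subsequence along which $B$ is constant and $p$ converges. $\square$

The next lemma is a form of the spread lemma of Alweiss et al. [14] and Frankston et al. [15]. We derive the form we need by the resampling argument of Mossel et al. [16].

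**Lemma 2.** *Let $\mathcal U$ be a family of subsets of $V$ closed under taking supersets, and let $B\in\mathcal U$ be a $q$-spread random set. Let $S$ contain each $v$ independently with probability $1-e^{-\gamma q_v}$. For every integer $\ell\ge0$ with $4\ell<\gamma$,*
$$-\ln\mathbb P(S\in\mathcal U)\le2^{-\ell}\,\mathbb E|B|\,\ln\Big(1+\frac1{\gamma-4\ell}\Big).\tag{2}$$

**Proof.** Suppose first that $\gamma q_v<1$ for all $v$. For $0<s\le\gamma$, let $W=W_s$ be independent of $B$ and contain each $v$ independently with probability $sq_v$. If $\nu$ is the law of $B$, then $Y=W\cup B$ has density
$$f(Y)=\sum_{B'\subseteq Y}\frac{\nu(B')}{(sq)^{B'}}$$
with respect to the law of $W$. Given $(W,B)$, draw $B'\subseteq Y$ with probability proportional to its term in this sum. For $t\ge1$,
$$\mathbb E\big[f(Y)\,t^{|B\cap B'|}\mid B\big]=\sum_{B'}\nu(B')\prod_{v\in B\cap B'}\frac t{sq_v}\le\sum_{\sigma\subseteq B}(t/s)^{|\sigma|}=(1+t/s)^{|B|}.$$
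Moreover, $\mathbb E[1/f(Y)]=\mathbb P(f(W)>0)\le\mathbb P(W\in\mathcal U)$. Applying Jensen's inequality to both estimates gives
$$-\ln\mathbb P(W\in\mathcal U)+\mathbb E|B\cap B'|\,\ln t\le\mathbb E|B|\,\ln(1+t/s).\tag{3}$$

We claim that (2) holds with $S$ replaced by the union of $W_{\gamma-4\ell}$ and $\ell$ copies of $W_4$, all independent. For $\ell=0$, take $t=1$ in (3). For the induction step, take $s=t=4$, which gives $\mathbb E|B\cap B'|\le\mathbb E|B|/2$. Conditionally on $W$, the set $B\cap B'$ is $q$-spread because it is contained in $B$. It belongs to $\{\sigma:\sigma\cup W\in\mathcal U\}$ because $B'\subseteq W\cup B$. Apply the induction hypothesis conditionally on $W$, and average using Jensen's inequality.

For general $q$, replace each $v$ by $k$ copies of weight $q_v/k$, and replace each element of $B$ by an independent uniform copy. This preserves spreadness, and the claim applies for large $k$. The resulting union contains a copy of $v$ with probability tending to $1-e^{-\gamma q_v}$, independently over $v$. Letting $k\to\infty$ proves (2). $\square$

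## 3. Deterministic Reliability Model for SMVVIP

We make the following assumptions.

**(A1)** $D$ is nonempty, compact and convex. Each $F_j(\cdot,\xi_j)$ is continuous, each $g_j(\cdot,\xi_j)$ is convex and differentiable on $\mathbb R^n$, and both are measurable in $\xi_j$.

**(A2)** $\xi_1,\dots,\xi_m$ are independent.

For $\alpha>0$, the regularized gap function of [2] is
$$h(x,\lambda,\xi)=\max_{y\in D}\Big\{\sum_j\lambda_j\big[(x-y)^TF_j(x,\xi_j)+g_j(x,\xi_j)-g_j(y,\xi_j)\big]-\frac\alpha2\|x-y\|^2\Big\}.$$
By scalarization for each fixed $\xi$ [2, Theorem 2], the nonnegative function $\bar h(x,\xi)=\min_{\lambda\in\Lambda}h(x,\lambda,\xi)$ vanishes at $x\in D$ exactly when $x\in\mathrm{Sol}(\xi)$. The weights must be allowed to depend on $\xi$.

**Example 1.** Take $D=[-1,1]$, $m=2$, $g_j=0$ and $F_j=x-\xi_j$, with independent $\xi_1,\xi_2$ uniform on $[-1,0]$ and $[0,1]$. Then $0\in\mathrm{Sol}(\xi)$ almost surely. However, $h(x,\lambda,\xi)=0$ means $x=\lambda_1\xi_1+\lambda_2\xi_2$, which has probability zero for every fixed $(x,\lambda)$. Thus the formulation with deterministic weights in [2, (19)] is strictly stronger than SMVVIP.

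We consider the deterministic model
$$\max_{x\in D}\ R(x):=\mathbb P\big(x\in\mathrm{Sol}(\xi)\big).\tag{4}$$
The event is measurable, since a countable dense set of points $y$ suffices in (1). Each $\mathrm{Sol}(\xi)$ is closed, so $R$ is upper semicontinuous by Fatou's lemma and the maximum is attained.

Let $\rho(n,m)$ be the infimum of the optimal value of (4) over all problems satisfying (A1)–(A2). Put
$$\kappa(n,m)=\exp\Big(-5(n+1)\,e^{-m/(100(n+1))}\Big).$$

**Theorem 1.** *If $m\le n$, then $\rho(n,m)=0$. If $m\ge n+1$, then*
$$\kappa(n,m)\le\rho(n,m)\le\exp\Big(-(n+1)\,e^{-m/n}\Big).\tag{5}$$
*The upper bounds remain valid if the infimum is restricted to convex multiobjective programs with identically distributed criteria.*

The proof is given in Section 4. The theorem has the following consequences for the risk measures used in [2].

**Corollary 1.** *Let $m\ge n+1$, $\beta\in(0,1)$ and $r\in[0,1]$, and consider problems satisfying (A1)–(A2).*

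*(i) If $m\ge100(n+1)\ln\frac{5(n+1)}{\ln(1/\beta)}$, every problem has a decision $x$ with value at risk $\mathrm{VaR}_\beta(\bar h(x,\xi))=0$. If $m<n\ln\frac{n+1}{\ln(1/\beta)}$, some problem has none.*

*(ii) If $\bar h\le C$, then*
$$\inf_{x\in D}\big\{(1-r)\mathbb E\bar h(x,\xi)+r\,\mathrm{CVaR}_\beta(\bar h(x,\xi))\big\}\le5C\Big(1-r+\frac r{1-\beta}\Big)(n+1)e^{-m/(100(n+1))}.$$

**Proof.** The value at risk vanishes exactly when $R(x)\ge\beta$, so (i) follows from (5). For (ii), use $\mathbb E\bar h\le C(1-R(x))$, $\mathrm{CVaR}_\beta(\bar h)\le\mathbb E\bar h/(1-\beta)$ and $1-\kappa\le-\ln\kappa$. $\square$

## 4. Reliability Analysis

As in Gromov's method [4], we deform a family indexed by $X$ until a topological obstruction applies. The deformation follows directions of negative curvature, an idea also used in discrepancy theory [17]. Here the directions must depend continuously on $n$ parameters, so we need to count them.

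### 4.1. Rounding a Continuous Family

Let $\psi(t)=1-e^{-t}$, applied coordinatewise to vectors. For $u\in\mathbb R_+^V$, define
$$L_j(u)=\sum_{v\in V_j}u_v,\qquad A_j(u)=\sum_{v\in V_j}\psi(u_v),\qquad a_j(u)=A_j(u)/L_j(u),$$
the last when $L_j(u)>0$. Since $\psi(t)\ge te^{-t/2}=t\sqrt{1-\psi(t)}$,
$$\max_{v\in V_j}\psi(u_v)\ge1-a_j(u)^2.\tag{6}$$
A *nonnegative multi-affine polynomial* is a function $G(z)=\sum_{\sigma\subseteq V}c_\sigma z^\sigma$ with all $c_\sigma\ge0$.

**Lemma 3.** *Let $G$ be such a polynomial with $c_\sigma>0$ whenever $|\sigma|\le1$. Put $\Theta(u)=\ln G(\psi(u))$ and $H(u)=\operatorname{diag}(u)\nabla^2\Theta(u)\operatorname{diag}(u)$. For $u\in\mathbb R_+^V$ and $W\subseteq V$, the principal submatrix $H_W(u)$ has at least $\sum_{v\in W}\psi(u_v)$ negative eigenvalues.*

**Proof.** We may delete from $W$ the indices with $u_v=0$. Put $z=\psi(u)$, and draw a random set $\sigma$ with probabilities $c_\sigma z^\sigma/G(z)$. For $v\in W$, let $\pi_v=\mathbb P(v\in\sigma)>0$, and let $\Sigma$ be the covariance matrix of the corresponding indicators.

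The first two derivatives of $\ln\psi$ at $u_v$ are $b_v=(1-z_v)/z_v$ and $-(1-z_v)/z_v^2$. Hence
$$(\nabla^2\Theta)_W=\operatorname{diag}(b)\,\Sigma\,\operatorname{diag}(b)-\operatorname{diag}\big(\pi_v(1-z_v)/z_v^2\big).$$
Normalizing the last matrix to the identity shows that $H_W$ is congruent to $N-I$, where $N$ is positive semidefinite and $N_{vv}=(1-z_v)(1-\pi_v)$. The eigenvalues of $N-I$ are at least $-1$, and their sum is at most $-\sum_{v\in W}z_v$. Sylvester's law of inertia gives the result. $\square$

**Lemma 4.** *Let $Q(p)$, $p\in X$, be a continuous family of symmetric matrices, and let $c>0$. Suppose that $Q(p)$ has at least $n+1$ eigenvalues $\le-3c$ for all $p$ in a closed set $Y\subseteq X$. Then there is a continuous $\zeta$ on $X$ with $\|\zeta\|\le1$, such that $\zeta^TQ\zeta\le0$ on $X$ and $\zeta^TQ\zeta\le-c$ on $Y$.*

**Proof.** We may assume that $Y\ne\emptyset$. Choose a Lipschitz symmetric family $\tilde Q$ within $c/2$ of $Q$ in operator norm. Let $P(p)$ be the projection of $-\tilde Q(p)-2cI$ onto the positive semidefinite cone. Then $P$ is Lipschitz, and every $\zeta$ in the range of $P(p)$ satisfies $\zeta^TQ(p)\zeta\le-c\|\zeta\|^2$.

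On $Y$, the matrix $P(p)$ has at least $n+1$ eigenvalues $\ge c/2$. For $y$ uniform in the unit ball, it follows that $\mathbb P(\|P(p)y\|\le\tau)=O(\tau^{n+1})$, uniformly on $Y$. The set $Y$ has a $\tau$-net of size $O(\tau^{-n})$. By the Lipschitz property, the probability that $P(p)y=0$ for some $p\in Y$ is $O(\tau)$ for every $\tau>0$, hence zero. Fix $y$ with $a=\min_Y\|P(p)y\|>0$, and take $\zeta=Py/\max\{\|Py\|,a\}$. $\square$

**Lemma 5.** *Let $G_p$ be nonnegative multi-affine polynomials whose coefficients are continuous in $p\in X$. Let $u:X\to\mathbb R_+^V$ be continuous with all $L_j(u(p))>0$, and let $\varepsilon>0$. There is a continuous $u':X\to\mathbb R_+^V$ such that, at every $p$,*

*(a) $L_j(u')=L_j(u)$ and $A_j(u')\le A_j(u)+\varepsilon$ for all $j$;*

*(b) $G_p(\psi(u'))\le G_p(\psi(u))+\varepsilon$;*

*(c) $\sum_j[A_j(u')-2]_+<n+2$.*

**Proof.** By adding a small multiple of $1+\sum_vz_v$ to $G_p$ and halving $\varepsilon$, we may assume that Lemma 3 applies. Write $\Theta_p$ and $H(p,\cdot)$ for its function and matrix. Put
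$$b=1+\max_{p,j}L_j(u(p)),\qquad U=[0,b]^V,\qquad E(y)=\sum_j[A_j(y)-2]_+ .$$
For $0<\eta<1$ and $(p,y)\in X\times U$, define the quadratic form
$$\zeta^TQ_\eta(p,y)\zeta=\zeta^TH(p,y)\zeta+\eta^{-4}\sum_f\big(\nabla f(y)^T(y\circ\zeta)\big)^2,\tag{7}$$
where $f$ ranges over $\Theta_p,L_1,\dots,L_M,A_1,\dots,A_M$.

(i) We first show that there is $c>0$, independent of $\eta$, such that $Q_\eta(p,y)$ has at least $n+1$ eigenvalues $\le-3c$ whenever $E(y)\ge n+3/2$.

For a set $J$ of classes, let $W=\bigcup_{j\in J}V_j$. Consider the compact set of pairs $(p,y)$ with $\sum_{j\in J}(A_j(y)-2)\ge n+3/2$. On this set, Lemma 3 gives at least $2|J|+n+2$ negative eigenvalues of $H_W$. By continuity and compactness, the smallest $2|J|+n+2$ eigenvalues are at most $-3c$, with one $c>0$ for all $J$.

On the span of the corresponding eigenvectors, at most $2|J|+1$ of the linear forms in (7) are nonzero. They therefore all vanish on a subspace of dimension at least $n+1$. Taking $J=\{j:A_j(y)>2\}$ proves the assertion.

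(ii) Next, start from $u^0=u$. Given a continuous $u^t:X\to U$, apply Lemma 4 to $Q_\eta(p,u^t(p))$ and $Y_t=\{p:E(u^t(p))\ge n+3/2\}$. With the resulting $\zeta$, set
$$u^{t+1}=u^t+\eta\,u^t\circ\zeta .$$
This map is continuous and takes values in $[0,2b]^V$. Since the form (7) is nonpositive at $\zeta$ and $H$ is bounded, each directional derivative in (7) is $O(\eta^2)$. Taylor's formula and the concavity of $A_j$ give
$$|L_j(u^{t+1})-L_j(u^t)|=O(\eta^3),\qquad A_j(u^{t+1})\le A_j(u^t)+O(\eta^3),\tag{8}$$
$$\Theta_p(u^{t+1})\le\Theta_p(u^t)-\tfrac c2\eta^2\,\mathbf 1_{Y_t}(p)+O(\eta^3).\tag{9}$$
The implied constants depend only on derivative bounds over $X\times[0,2b]^V$, and not on $p$, $t$ or $\eta$.

(iii) Perform $\lceil\eta^{-5/2}\rceil$ steps. The error terms sum to $O(\eta^{1/2})$. In particular, the first estimate in (8) keeps all iterates in $U$ when $\eta$ is small.

No point $p$ belongs to $Y_t$ at every step. Otherwise, (9) would lower $\Theta_p$ by at least $\frac c2\eta^{-1/2}-O(\eta^{1/2})$, although $\Theta$ is bounded on $X\times U$. Thus, for each $p$, we have $E<n+3/2$ at some step. By (8), the final iterate has $E\le n+3/2+O(\eta^{1/2})$ everywhere.

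Finally, rescale each class by the continuous factor $1+O(\eta^{1/2})$ that restores $L_j$ exactly. For sufficiently small $\eta$, the result satisfies (a)–(c). $\square$

### 4.2. Existence of Spread Certificates

**Theorem 2.** *In every selection system with $2(n+1)$ classes, there are a point $p\in X$ and a random rainbow set $B$ with $|B|\le n+1$, such that $B$ always certifies $p$ and*
$$\mathbb P(\sigma\subseteq B)\le8^{|\sigma|}\mu^\sigma,\qquad\forall\sigma\subseteq V.$$

**Proof.** Let $\mathcal B_p$ be the family of rainbow sets of size at most $n+1$ that certify $p$. Suppose that the theorem fails. Then, for every $p$, the linear program
$$\max\Big\{\sum_{B\in\mathcal B_p}\nu_B:\ \nu\ge0,\ \sum_{B\in\mathcal B_p,\,B\supseteq\sigma}\nu_B\le(8\mu)^\sigma\ \ \forall\sigma\subseteq V\Big\}$$
has value less than one. As in [12], duality gives a nonnegative multi-affine polynomial $G_p$ with
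$$G_p(8\mu)<1,\qquad G_p(\mathbf 1_B)\ge1\quad\forall B\in\mathcal B_p.\tag{10}$$
The sets $Z_B$ are closed, so $\mathcal B_{p'}\subseteq\mathcal B_p$ for $p'$ near $p$. By a partition of unity, we may choose the coefficients in (10) continuously in $p$. Then $G_p(8\mu)\le1-2\varepsilon$ on $X$ for some $\varepsilon>0$.

Apply Lemma 5 to the polynomials $z\mapsto G_p(4z/3)$ and the constant map $u=6\mu$. Put $z(p)=\psi(u'(p))$. Since $\psi(t)\le t$,
$$G_p\big(4z(p)/3\big)\le G_p(8\mu)+\varepsilon<1.\tag{11}$$
By (c), at most $n+1$ classes have $A_j(u')\ge3$. Each of the other classes has $a_j(u')<1/2$, and so contains an element with $z_v(p)\ge3/4$ by (6). Lemma 1 now gives $p$ and $B\in\mathcal B_p$ with $4z(p)/3\ge\mathbf 1_B$. This contradicts (10) and (11). $\square$

### 4.3. The Case of $n+1$ Classes

With only $n+1$ classes, Lemma 1 requires a large coordinate in every class. We obtain one by repeated rounding.

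**Theorem 3.** *In every selection system with $n+1$ classes, some point is certified by the random transversal with probability at least $e^{-4(n+1)}$.*

**Proof.** Let $P_*$ be the largest such probability. By compactness, there is $\tau>0$ with the following property: any sets $Z_B$ that all lie within distance less than $\tau$ of one point have a common point. Define
$$G_p(z)=\sum_B\big[1-\operatorname{dist}(p,Z_B)/\tau\big]_+\,z^B,$$
summing over the transversals with $Z_B\ne\emptyset$. Then $G_p(\mu)\le P_*$, and $G_p$ is linear in the variables of each class.

Choose an integer $k$ with $2^k\ge n+2$. Put $\delta=1/(8k)$ and $\theta_i=\frac12+2(i-1)\delta$, and fix $0<\varepsilon\le\delta$. Start from $u=8\mu$, for which $G_p(\psi(u))\le8^{n+1}P_*$. At stage $i=1,\dots,k$, first apply Lemma 5. Then multiply the coordinates of class $j$ by $2^{\chi_j}$, where
$$\chi_j=\min\big\{1,\ [a_j(u(p))-\theta_i]_+/\delta\big\}.$$
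Both operations preserve continuity in $p$.

Fix $p$. Rounding raises $a_j$ by at most $\delta$. Scaling up does not raise it, because $\psi(st)\le s\psi(t)$ for $s\ge1$. If $\chi_j<1$ at stage $i$, then at any later stage $i'$,
$$a_j<\theta_i+\delta+(i'-i)\delta\le\theta_{i'},$$
so class $j$ is never scaled again.

Consequently, a class with $\chi_j>0$ at stage $i$ was doubled at every earlier stage. Just before scaling, it has $L_j=2^{i+2}$ and $A_j-2>2^{i+1}-2\ge2^i$. By (c), there are fewer than $(n+2)2^{-i}$ such classes. All the scalings together therefore multiply $G_p(\psi(u))$ by at most $2^{n+2}$, and at the end
$$G_p(\psi(u(p)))\le2^{n+2}\big(8^{n+1}P_*+k\varepsilon\big).\tag{12}$$

At stage $k$ no class is scaled, so every $a_j\le\theta_k<3/4$. By (6), every class contains an element with $\psi(u_v(p))\ge7/16$. Lemma 1 gives a point $p$ certified by a rainbow set of such elements, which we extend to a transversal of such elements. At this point the left side of (12) is at least $(7/16)^{n+1}$. Letting $\varepsilon\to0$ yields
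$$P_*\ge\tfrac12(7/256)^{n+1}\ge e^{-4(n+1)},$$
where the last step uses $(7e^4/256)^2>2$. $\square$

### 4.4. The Lower Bound

**Theorem 4.** *In every selection system with $m\ge n+1$ classes, some point is certified by the random transversal with probability at least $\kappa(n,m)$.*

**Proof.** If $m<2(n+1)$, apply Theorem 3 to the first $n+1$ classes and note that $5e^{-1/50}>4$.

Otherwise, let $K=\lfloor m/(2n+2)\rfloor$. Form $2(n+1)$ groups of $K$ classes each, and discard the remaining classes. Apply Theorem 2 with the groups as classes and with weights $\mu/K$. We obtain a point $p$ and a $q$-spread certificate of size at most $n+1$, where $q=8\mu/K$.

Let $\mathcal U$ consist of the sets that contain a certificate of $p$ meeting each group at most once. Use Lemma 2 with $\gamma=K/8$ and $\ell=\lfloor(K-1)/32\rfloor$. Then $\gamma-4\ell\ge1/8$ and $\ell>\frac m{64(n+1)}-\frac{33}{32}$. The random set $S$ contains $v$ with probability $1-e^{-\mu_v}$, and
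$$-\ln\mathbb P(S\in\mathcal U)\le(n+1)2^{-\ell}\ln9\le5(n+1)e^{-m/(100(n+1))}.$$

Now replace the part of $S$ in each group by that of an independent random transversal, one group at a time. Condition on everything outside the current group. Either the outside part already belongs to $\mathcal U$, or membership in $\mathcal U$ amounts to meeting a fixed subset $E$ of the group. The set $S$ meets $E$ with probability $1-e^{-\mu(E)}$. The transversal meets it with probability
$$1-\prod_j\big(1-\mu(E\cap V_j)\big)\ge1-e^{-\mu(E)}.$$
Thus no replacement lowers the probability of belonging to $\mathcal U$. $\square$

**Corollary 2.** *Let $V_0$ be finite and $f:\Delta(V_0)\to\mathbb R^n$ continuous. Let $v_1,\dots,v_m$ be independent random elements of $V_0$, with $m\ge n+1$. Then some $p\in\mathbb R^n$ satisfies*
$$\mathbb P\big(p\in f(\Delta(\{v_1,\dots,v_m\}))\big)\ge\kappa(n,m).$$

**Proof.** Take disjoint copies of the supports of the $v_j$ as classes, and a cube $X$ containing the range of $f$. Put $T(p,w)=f(\bar w)$, where $\bar w$ adds the weights of the copies of each vertex. Apply Theorem 4. $\square$

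**Proof of the lower bound in Theorem 1.** Put $\Phi_j=F_j(\cdot,\xi_j)+\nabla g_j(\cdot,\xi_j)$. A differentiable convex function has a continuous gradient, so the $\Phi_j$ are independent random elements of the separable space $C(D,\mathbb R^n)$. By convexity of $g_j$, a sufficient condition for $x\in\mathrm{Sol}(\xi)$ is
$$\max_j\,(y-x)^T\Phi_j(x)\ge0,\qquad\forall y\in D.\tag{13}$$

Suppose first that each $\Phi_j$ takes finitely many values $\phi_v$, $v\in V_j$, with probabilities $\mu_v>0$. Let $\Pi$ be the projection onto $D$, and define
$$T(p,w)=\Pi(p)-\sum_vw_v\phi_v(\Pi(p)).$$
This map has bounded range; let $X$ be a cube containing it. If $p=T(p,w)$ and $x=\Pi(p)$, then
$$\sum_vw_v(y-x)^T\phi_v(x)=(y-x)^T(x-p)\ge0,\qquad\forall y\in D.$$
Theorem 4 therefore gives $x\in D$ satisfying (13) with probability at least $\kappa(n,m)$.

In general, choose finitely valued measurable functions $\Phi_j^k$ of $\Phi_j$ that converge almost surely to $\Phi_j$ in the uniform norm. For each $k$ they are independent. Let $x^k$ be the decision obtained above, and pass to a subsequence with $x^k\to x^*\in D$. By Fatou's lemma, with probability at least $\kappa(n,m)$, condition (13) holds for $(x^k,\Phi^k)$ for infinitely many $k$. On this event it also holds for $(x^*,\Phi)$. Hence $R(x^*)\ge\kappa(n,m)$. $\square$

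### 4.5. The Upper Bound

The obstruction is a coupon collector problem, as in the construction of [6] for $m=n+1$.

**Proof of the upper bounds in Theorem 1.** Fix $0<\delta<1$. Let $\varphi$ be a differentiable convex function with $\varphi'=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\delta,\infty)$. Take $D=[-1,2]^n$, $F_j=0$, independent $\xi_j$ uniform on $[0,1]$, and
$$g_j(x,\xi_j)=\sum_{k=1}^n\Big(\varphi(x_k-\xi_j)-\frac{k\,x_k}{n+1}\Big).$$

Fix $x\in D$. Outside an event of probability at most $nm\delta$, no $\xi_j$ lies in any interval $[x_k-\delta,x_k]$. Suppose that this is so and that $x\in\mathrm{Sol}(\xi)$. Then $x$ minimizes $\sum_j\lambda_jg_j(\cdot,\xi_j)$ over $D$ for some $\lambda\in\Lambda$. The $k$th partial derivative is negative when $x_k=-1$ and positive when $x_k=2$. Hence $x$ is interior, and
$$\sum_{j:\,\xi_j<x_k}\lambda_j=\frac k{n+1},\qquad k=1,\dots,n.$$
It follows that $x_1<\dots<x_n$, and that each of the $n+1$ intervals into which these points divide $\mathbb R$ contains some $\xi_j$. This is impossible when $m\le n$.

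For general $m$, let $s_0,\dots,s_n$ be the probabilities of the intervals. Multinomial counts are negatively associated [18], so the probability that all are positive is at most the product of the individual probabilities. By convexity of $s\mapsto(1-s)^m$,
$$\prod_{i=0}^n\big(1-(1-s_i)^m\big)\le\exp\Big(-(n+1)\Big(\frac n{n+1}\Big)^m\Big)\le\exp\big(-(n+1)e^{-m/n}\big).$$
These estimates are uniform in $x$. Letting $\delta\to0$ completes the proof. $\square$

**Remark 1.** Neither independence nor compactness can simply be dropped. Take $g_j=0$ and $F_j=x-\xi_1$ for all $j$, with $\xi_1$ uniform on a cube $D$; then $R\equiv0$. The same conclusion holds on $D=\mathbb R^n$ when $g_j=0$ and all the operators equal one nonzero constant.

## 5. Conclusions

Under (A1)–(A2), the worst-case reliability of a best deterministic decision is zero for $m\le n$. For $m\ge n+1$, it lies between two expressions of the form $\exp(-Cne^{-cm/n})$ with absolute constants $C,c>0$. Thus order $n\log n$ independent criteria guarantee a decision with zero value at risk at any fixed confidence level, and this order is optimal.

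Our proof establishes existence and does not provide an efficient algorithm. It also leaves open whether $\rho(n,m)$ equals the probability that $m$ uniform draws collect all $n+1$ coupons.
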